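# Static Scheduling with Exponential Job Types: How Much Exploration Can an Untrusted Prediction Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

A scheduler can learn job sizes while it runs, or it can follow an external prediction. Richard, Sentenac, Odic, Molina and Perchet asked whether doing both makes exploration more efficient. We answer this in their model: one machine, free preemption, and $K$ types with $n$ exponential jobs each. The benchmark is the policy FTPP, which knows the mean sizes. Suppose that an algorithm must stay within a factor $1+\delta$ of FTPP whatever the prediction, and let $1+\varepsilon^*$ be the best factor it can guarantee when the prediction is correct. For every fixed $K\ge2$, we prove that $\varepsilon^*\sim 1/(8en\delta)$ as $\delta\to0$ with $n\delta^2\to\infty$. More generally, $\varepsilon^*$ is of order $1/(n\delta(1+\delta)^2)$, with absolute constants, whenever $\delta\le (K-1)/4$ and $n\min(\delta,1)^2$ exceeds a constant times $\log K$. The lower bounds cover all randomized preemptive algorithms, even if the prediction gives every mean exactly. The matching algorithms need only a predicted order.

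## 1 Introduction

An algorithm with predictions is usually judged by two numbers: its loss when the prediction is right (consistency) and its worst-case loss (robustness) [3]. To see how they conflict, consider two types of jobs, with type 1 predicted to be shorter on average. A scheduler that finishes type 1 before touching type 2 loses nothing if the prediction is right, but it learns of a mistake too late. A scheduler that tries type 2 early can repair a mistake, but it pays for the trial even when there was none.

Richard et al. [1] study this scheduling problem without external predictions. There are $K$ types with $n$ exponential jobs each, and the goal is to minimize the sum of completion times. If the means are known, it is optimal to process types by increasing mean, a policy they call Follow-The-Perfect-Prediction (FTPP). For fixed $K$, their algorithms ETC-U and ETC-RR learn the order and come within a factor $1+O(\sqrt{\log n/n})$ of FTPP. Their conclusion asks whether external predictions could reduce this exploration cost. We determine by how much.

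**Contributions:** Let $\delta$ be the relative excess over FTPP tolerated in the worst case. Let $\varepsilon^*$ be the smallest relative excess that can then be guaranteed under a correct prediction. Our main result (Theorem 1) is that, for each fixed $K\ge 2$,

$$
n\,\delta\,\varepsilon^*\longrightarrow\frac1{8e}\qquad\text{as }\delta\to0\text{ and }n\delta^2\to\infty .
$$

The constant does not depend on $K$. The range is essentially complete, since no algorithm achieves $\delta\le 1/(48\sqrt n)$.

We also find the trade-off for larger $\delta$ and growing $K$ (Theorem 2). If $\delta\le(K-1)/4$ and $n\min(\delta,1)^2\ge C\log K$, then up to absolute constants

$$
\varepsilon^*\asymp\frac1{n\delta(1+\delta)^2}.
$$

The answer to the question of [1] thus has two sides. An algorithm that keeps the worst-case rate of ETC-RR still loses $\Omega(1/\sqrt{n\log n})$ on some instance whose means it was told exactly, so predictions improve that rate by at most a factor of order $\log n$. If one asks only that the worst-case ratio tend to 1, then for fixed $K$ the loss under correct predictions can be $\omega_n/n$, with $\omega_n\to\infty$ arbitrarily slowly. It cannot be $O(1/n)$.

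## 2 Related work

**Learning while scheduling.** Merlis et al. [2], in the expanded version of [1], add optimistic algorithms with a better dependence on $K$. They also prove an $\Omega(n^{3/2})$ lower bound on the excess cost of non-preemptive algorithms. Neither version analyzes external predictions. Our Lemma 1 is an exact, fully preemptive form of their cost decompositions.

**Scheduling with untrusted predictions.** For adversarial sizes, the trade-off was introduced in [3], bounded from below in [4], and studied for predicted orders in [5]. Li, Christianson and Li [6] and Benomar and Perchet [7] showed that the best deterministic robustness at consistency $1+\varepsilon$ is asymptotically $\varepsilon^{-1/2}$, and [7] gives the exact curve. In that model a wrong prediction can be refuted with certainty, and the worst-case ratio over all numbers of jobs is at least 2. Here all evidence is statistical, and both ratios can tend to 1. As in [4], we pad hard instances with negligible jobs and abandon the prediction after an alarm.

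**Bandits with a favored arm.** The closest phenomenon is Lattimore's Pareto regret frontier [8]. With horizon $T$ and $K$ arms, regret $B$ against one arm forces regret $\Omega(TK/B)$ against another, and this is tight up to constants. See [9] for linear bandits and [10] for an exact frontier with two experts under full information. Our $1/(n\delta)$ law is a scheduling counterpart. It needs different algorithms, because a whole order must be checked, types run out, and the means have no common scale.

**Borrowed tools.** Our duels combine the parallel races of ETC-RR with a gambler's-ruin stopping rule, as used for dueling bandits in [11]. Linear boundaries for Poisson processes come from sequential testing [12]. The change of measure follows [13]. Our fallback is an optimistic, preemptive variant of the greedy rule of [14].

## 3 Setting and Notations

There are $K\ge2$ types with $n$ jobs each, all available at time 0. Sizes are independent, and those of type $k$ are exponential with mean $\lambda_k=1/\mu_k$. An algorithm knows the types and observes completions. It may randomize, preempt, and share the machine among jobs. Its cost $C_A$ is the sum of completion times.

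The algorithm receives a prediction $\hat\lambda$ of the vector $\lambda$. Types are numbered so that $\hat\lambda_1\le\dots\le\hat\lambda_K$. We call $\lambda$ *sorted* if $\lambda_1\le\dots\le\lambda_K$. Put

$$
W_h=\sum_{l>h}\min(\lambda_h,\lambda_l),\qquad \nu(y)=\#\{k:\lambda_k\ge y\},\qquad S=\int_0^\infty\nu(y)^2dy=\sum_{k,l}\min(\lambda_k,\lambda_l).
$$

The expected cost of FTPP is $F=\frac{n(n+1)}2\sum_k\lambda_k+n^2\sum_hW_h$. Hence

$$
n^2\sum_hW_h\le F,\qquad n^2\sum_k\lambda_k\le n^2S\le2F. \tag{1}
$$

Let $R=\mathbb E[C_A]-F$. An algorithm is **$\delta$-robust** if $R\le\delta F$ for all $\lambda$ and $\hat\lambda$. It is **$\varepsilon$-consistent** if $R\le\varepsilon F$ whenever $\lambda=\hat\lambda$. We write $\varepsilon^*(n,K,\delta)$ for the infimum of $\varepsilon$ over $\delta$-robust algorithms, with $\inf\emptyset=\infty$.

Let $T_l(t)$ be the processing received by type $l$ up to time $t$, and $r_j(t)$ the number of unfinished jobs of type $j$. Set $D_{lj}=\mathbb E\int r_j\,dT_l$.

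**Lemma 1.** *For $l\ne j$, $\mu_lD_{lj}$ is the expected number of pairs of a type-$l$ job and a type-$j$ job in which the former finishes first. For an algorithm that never idles,*

$$
R=\sum_{l\neq j}\Big(1-\frac{\lambda_j}{\lambda_l}\Big)^+D_{lj}. \tag{2}
$$

*With idling, $R$ is at least the right-hand side.*

*Proof.* By memorylessness, type-$l$ completions have compensator $\mu_lT_l$, whichever jobs of that type are served. This gives the first claim. It also gives $\mu_lD_{ll}=n(n+1)/2$ and $\mu_lD_{lj}+\mu_jD_{jl}=n^2$. So for $\lambda_j\le\lambda_l$,
$$D_{jl}+D_{lj}=n^2\lambda_j+(1-\lambda_j/\lambda_l)D_{lj}.$$
Finally $\mathbb E[C_A]\ge\sum_{l,j}D_{lj}$, with equality if there is no idling. ∎

We read (2) as a *charge* of $c_l(t)=\sum_jr_j(t)(1-\lambda_j/\lambda_l)^+$ per unit of processing given to type $l$. Without idling, $R$ is the expected total charge.

## 4 Lower bounds

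### 4.1 Small errors: accuracy requires exploration

**Proposition 1.** *Let an algorithm be $\delta$-robust and $\varepsilon$-consistent.*

*(a) If $0<\delta\le1/48$, then $\min(\varepsilon,\delta)\ge1/(384\,n\delta)$. In particular, no algorithm is $1/(48\sqrt n)$-robust.*

*(b) If $\delta\to0$ and $n\delta^2\to\infty$, then $\varepsilon\ge(1-o(1))/(8en\delta)$.*

*Proof sketch (full proof in Appendix A.1).* Compare the predicted rates $(1,1-\theta)$ with the rates $(1,1+\theta)$. Until a typical type-1 job finishes, consistency lets the algorithm gather about $4\theta n\varepsilon$ nats of information. Robustness requires about $\log(\theta/2\delta)$. The best choice is $\theta=2e\delta$.

### 4.2 Large errors: no type is cheap to check

**Proposition 2.** *Let $0<\delta\le(K-1)/4$ and $m=\lceil4\delta\rceil$. Every $\delta$-robust, $\varepsilon$-consistent algorithm satisfies*
$$\varepsilon\ge\frac1{576\,n\,m(m+1)(m+2)}.$$

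*Proof sketch (full proof in Appendix A.2).* We choose predicted means for which probing the $l$-th type is charged at a rate of order $l^{3/2}$. In the alternative instance that type is very short, with completion rate also proportional to $l^{3/2}$. Every probe then buys evidence at about the same price.

Some upper limit on $\delta$ is necessary. By (1) and (2), following the prediction blindly is $0$-consistent and $2(K-1)$-robust.

## 5 Learning Algorithms

Our three main algorithms follow the prediction (FTP) while checking it. They work in phases $h=1,\dots,K$. Phase $h$ ends when type $h$, the *head*, is finished, and phase $K$ simply runs the last type. We write $m_h=K-h$. A check may raise an *alarm*, after which the fallback of Section 5.1 finishes all remaining jobs.

The algorithms use only the predicted order, and their consistency bounds hold for every sorted $\lambda$. Below, $C$ denotes a sufficiently large absolute constant.

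### 5.1 The fallback, optimistic greedy: OG

Let $t_k$ and $N_k$ be the processing time and number of completions of type $k$ since OG started. OG serves the unfinished type with the smallest index $t_k/(N_k+\sqrt n)$. Tied types share the machine so that they remain tied.

**Proposition 3.** *From any state, the expected charge of OG is at most $3F/\sqrt n$.*

See Appendix B.1 for a proof.

### 5.2 Following the prediction with duels: FTP-D

A *duel* has integer parameters $b\ge2$ and $s$ with $b^2\le s\le n$, and a handicap $0<w\le1-1/b$. Let $a=\lceil s/b\rceil$.

> **Duel in phase $h$**
> 1. Draw a challenger $l$ uniformly from $\{h+1,\dots,K\}$.
> 2. Run types $h$ and $l$ in parallel, with speeds in the ratio $1:w$.
> 3. Keep a score, initially 0. Add 1 for each completion of type $l$, and subtract 1 for each completion of type $h$.
> 4. Stop when the score is $-1$ or the head has no job left.
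> 5. Raise an alarm if the score reaches $a$, or if $l$ has completed $s$ jobs as a challenger over all duels so far.

FTP-D uses $s=n$ and $w=1-1/b$. In each phase $h<K$ it holds $b$ successive duels, stopping early if the head runs out. It then finishes the head.

**Proposition 4.** *If $n\ge Cb^2\log K$, FTP-D is $(24/b)$-robust and $(2b/n)$-consistent.*

*Proof sketch (full proof in Appendix B.3).* On a sorted instance a duel costs at most $nW_h$, however large the gaps are. Without the handicap, a shorter challenger stays above $-1$ forever with probability $1-\lambda_l/\lambda_h$. This is exactly its coefficient in (2), so errors are detected in proportion to their cost.

### 5.3 Following the prediction with rare duels: FTP-R

When $\delta$ is large, even one duel per phase is too many. FTP-R has a real parameter $L\ge2$ and uses $b=2$, $s=\lceil n/2\rceil$ and $w=L^{-2}$.

Jobs within a type are served in a fixed order. Let $Z_k$ be the total size of the first $s$ jobs of type $k$. Let $Z^*$ be its value for the last earlier head that held a duel, or 0 if there is none.

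In phase $h$ the head runs alone, apart from at most one duel. This duel is held only if $m_h\ge L$. It starts as soon as $T_h\ge2Z^*$, provided that fewer than $s$ jobs of type $h$ are then complete.

**Proposition 5.** *If $n\ge C\log K$, FTP-R is $5300L$-robust and $27/(nL^3)$-consistent.*

*Proof sketch (full proof in Appendix B.4).* With high probability there are at most three duels per dyadic scale of the means. On sorted instances, the handicap saves a factor $L^2$ and the condition $m_h\ge L$ saves another factor $L$. On other instances, Hardy's inequality sums the undetected errors over all scales.

### 5.4 Following the prediction with sequential tests: FTP-T

To reach the exact constant, the effort spent checking a type must depend on its position and on the means seen so far. Given a parameter $\beta$, put $M_i=K-i+1$, $x_0=0$, and

$$
v=\frac n{\beta^2},\quad \eta=\frac{v^{-1/4}}\beta,\quad s=\lceil nv^{-1/4}\rceil,\quad b=\max(2,\lceil\beta v^{-1/8}\rceil),\quad w=1-\frac1b .
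$$

> **FTP-T, phase $h<K$**
> 1. Hold $b$ duels.
> 2. Run the head for $s$ more completions. Let $\bar\lambda_h$ be the time taken, divided by $s$. Raise an alarm if $\bar\lambda_h<x_{h-1}$. Set $x_h=\max(x_{h-1},(1-3\eta)\bar\lambda_h)$.
> 3. For each $l>h$, run type $l$ until $t_l\ge x_hN_l+B_{hl}$, where
> $$B_{hl}=\beta\sum_{i\le h}(x_i-x_{i-1})\frac{l-i}{M_i^2}.$$
> Here $t_l$ and $N_l$ count the time and completions of type $l$ in Step 3 of all phases so far. Raise an alarm if $N_l$ reaches $s$.
> 4. Finish the head.

**Proposition 6.** *Fix $K$, and let $\beta\to\infty$ and $n/\beta^2\to\infty$. Then FTP-T is $\frac{1+o(1)}{e\beta}$-robust and $\frac{(1+o(1))\beta}{8n}$-consistent.*

*Proof sketch (full proof in Appendix C).* On sorted instances the leading charge is at most $n\sum_{h<l}B_{hl}$, which is essentially at most $n\beta S/16$. On other instances, the leading charge from undetected errors is at most $n^2\sum_{h\le J}x_h^2/(2eB_{h,J+1})$, where $J$ is the last phase that would pass Step 2. The weights in $B_{hl}$ are chosen so that Cauchy–Schwarz bounds the relevant part of this sum by about $n^2S/(2e\beta)$, for every $J$.

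### 5.5 Comparison of the upper and lower bounds

**Theorem 1.** *Fix $K\ge2$. If $\delta\to0$ and $n\delta^2\to\infty$, then*
$$\varepsilon^*(n,K,\delta)=\frac{1+o(1)}{8e\,n\delta}.$$

*Proof.* The lower bound is Proposition 1(b). For the upper bound, apply Proposition 6 with $\beta=(1+\alpha)/(e\delta)$ for a fixed $\alpha>0$, and then let $\alpha\to0$. ∎

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $n\ge1$, $K\ge2$ and $\delta>0$,*

$$
\varepsilon^*\ge\frac{c}{n\delta(1+\delta)^2}\ \text{ if }\delta\le\frac{K-1}4,\qquad
\varepsilon^*\le\frac{C}{n\delta(1+\delta)^2}\ \text{ if }n\min(\delta,1)^2\ge C\log K .
$$

*Proof.* For the lower bound, use Proposition 1(a) if $\delta\le1/48$. Otherwise use Proposition 2, with $m+2\le4(1+\delta)$ and $1+\delta\le49\delta$. For the upper bound, use FTP-D with $b=\max(2,\lceil24/\delta\rceil)$ if $\delta\le10600$. Otherwise use FTP-R with $L=\delta/5300$. ∎

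In the regime of Theorem 1, a predicted order is therefore worth as much as predicted means, to first order.

## Conclusion

For a fixed number of exponential types and $n^{-1/2}\ll\delta\ll1$, the optimal product of the losses under right and wrong predictions is asymptotically $1/(8en)$. Three questions remain open. We do not know whether the $\log K$ condition in Theorem 2 can be removed. We have not found the exact curve for constant $\delta$. Finally, our consistency bounds require the predicted order to be exactly right, and a guarantee that degrades gradually with the prediction error would be useful.

## References

[1] H. Richard, F. Sentenac, C. Odic, M. Molina, V. Perchet. Static scheduling with predictions learned through efficient exploration. arXiv:2205.15695, early version, 2022.

[2] N. Merlis, H. Richard, F. Sentenac, C. Odic, M. Molina, V. Perchet. On preemption and learning in stochastic scheduling. ICML, 2023.

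[3] M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. NeurIPS, 2018.

[4] A. Wei, F. Zhang. Optimal robustness-consistency trade-offs for learning-augmented online algorithms. NeurIPS, 2020.

[5] A. Lindermayr, N. Megow. Permutation predictions for non-clairvoyant scheduling. arXiv:2202.10199, 2022.

[6] S. Li, N. Christianson, T. Li. Near-optimal consistency–robustness bounds for non-clairvoyant scheduling. arXiv:2610.29037, 2026.

[7] Z. Benomar, V. Perchet. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503, 2026.

[8] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.

[9] A. Cutkosky, C. Dann, A. Das, Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. arXiv:2203.04274, 2022.

[10] W. M. Koolen. The Pareto regret frontier. NeurIPS, 2013.

[11] B. Chen, P. I. Frazier. Dueling bandits with weak regret. ICML, 2017.

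[12] A. Dvoretzky, J. Kiefer, J. Wolfowitz. Sequential decision problems for processes with continuous time parameter. Testing hypotheses. Annals of Mathematical Statistics 24, 1953.

[13] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. Mathematics of Operations Research 44, 2019.

[14] S. Marbán, C. Rutten, T. Vredeveld. Learning in stochastic machine scheduling. WAOA, 2011.

## A Lower bounds

Each proof compares an instance $P$ with rates $\mu$ to an instance $Q$ with rates $\mu'$. In both instances the prediction is the mean vector of $P$. On the history up to a stopping time $\sigma$, including the algorithm's random seed,

$$
\frac{dQ}{dP}=\prod_k(\mu_k'/\mu_k)^{\,n-r_k(\sigma)}\,e^{-(\mu_k'-\mu_k)T_k(\sigma)}. \tag{3}
$$

If a construction uses fewer than $K$ types, give the others a common mean $\zeta$ in both instances. They do not affect (3), they add only nonnegative terms to (2), and their contribution to $F$ vanishes as $\zeta\to0$. Letting $\zeta\to0$ in the final inequalities, we may ignore them.

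### A.1 Proof of Proposition 1

For $0<\theta\le1/2$, let $\mu=(1,1-\theta)$ and $\mu'=(1,1+\theta)$. Put $\kappa=F_P/n^2$. Then $F_Q\le F_P$ and $\kappa\le4$. Also $\kappa\to2$ when $\theta\to0$ and $n\to\infty$. Lemma 1 gives

$$
\theta D^P_{21}\le\kappa n^2\varepsilon,\qquad \frac\theta{1+\theta}D^Q_{12}\le\kappa n^2\delta .
$$

Draw $i,i'$ uniformly from $[n]$, independently of each other and of the run. Let $\sigma_i$ be the time of the $i$-th type-1 completion. Let $A$ be the event that it precedes the $i'$-th type-2 completion. By the first claim of Lemma 1,

$$
P(A^c)=\frac{(1-\theta)D^P_{21}}{n^2}\le\frac{\kappa\varepsilon}\theta,\qquad Q(A)=\frac{D_{12}^Q}{n^2}\le\frac{(1+\theta)\kappa\delta}\theta .
$$

The event $A$ is determined by $(i,i')$ and the history up to $\sigma_i$. Since $\sum_iT_2(\sigma_i)=\int r_1\,dT_2$, formula (3) shows that the relative entropy of $P$ with respect to $Q$ on these data is

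$$
\Big(2\theta-(1-\theta)\log\frac{1+\theta}{1-\theta}\Big)\frac{D^P_{21}}n\le\frac{2\theta^2D^P_{21}}n .
$$

Write $\mathrm{kl}$ for the Bernoulli relative entropy. Data processing gives

$$
\mathrm{kl}(P(A),Q(A))\le2\kappa\theta n\varepsilon. \tag{4}
$$

(a) A $\delta$-robust algorithm is $\delta$-consistent, so we may assume $\varepsilon\le\delta$. Take $\theta=24\delta$. Then $P(A)\ge5/6$ and $Q(A)\le1/4$. Pinsker's inequality and (4) give $1/2\le192\,n\delta\varepsilon$.

(b) We may assume $\varepsilon\le1/(n\delta)$, so that $\varepsilon/\delta\to0$. Take $\theta=2e\delta$. Then $P(A)\to1$ and $Q(A)\le1/e+o(1)$. The left side of (4) is thus at least $1-o(1)$, while the right side is $(8e+o(1))n\delta\varepsilon$. ∎

### A.2 Proof of Proposition 2

Use $m+1\le K$ types, numbered $0,\dots,m$. Set $\mu_0=\mu_0'=1$ and, for $l\ge1$,

$$
\mu_l=1-\tfrac12\sqrt{l/m},\qquad \mu_l'=16\sqrt m\;l^{3/2}.
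$$

The means under $P$ lie in $[1,2]$, so $F_P\le n^2(m+1)(m+2)$. Moreover,
$$F_Q\le n^2\Big(1+\sum_{l\ge1}\frac{l+1}{\mu_l'}\Big)\le\frac54n^2.$$

Let $\sigma$ be the first time at which either a job of some type $l\ge1$ finishes or type 0 has $\lceil n/2\rceil$ completions. Let $A$ be the event that the second case occurs. Put $H=\sum_{l\ge1}\mu_l'T_l(\sigma)$ and $H_0=\sum_{l\ge1}\mu_lT_l(\sigma)\le H$.

Lemma 1 gives $R_Q\ge\frac{15}{16}\cdot\frac{mn^2}2\,Q(A)$. Robustness therefore forces $Q(A)\le8\delta/(3m)\le2/3$. On the other hand $\mathbb E_PH_0=P(A^c)$, so (3) yields

$$
Q(A)=\mathbb E_P\big[\mathbf 1_Ae^{-(H-H_0)}\big]\ge P(A)-\mathbb E_P[H-H_0]=1-\mathbb E_PH .
$$

Hence $\mathbb E_PH\ge1/3$. Before $\sigma$ every type has at least $n/2$ jobs left, so under $P$

$$
c_l\ge\frac n2\sum_{j<l}(\mu_j-\mu_l)=\frac n{4\sqrt m}\sum_{j=0}^{l-1}(\sqrt l-\sqrt j)\ge\frac{n\,l^{3/2}}{12\sqrt m}=\frac{n\mu_l'}{192m}.
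$$

It follows that $R_P\ge n\,\mathbb E_PH/(192m)\ge n/(576m)$. Dividing by $F_P$ completes the proof. ∎

## B The fallback and the duels

Measured in its own processing time, each type completes jobs as a Poisson process. We extend this process beyond the last job when convenient.

### B.1 Linear boundaries: Proof of Proposition 3

**Lemma 2.** *Let $N$ be a Poisson process of rate $1/\lambda$, and let $x,B>0$. Let $\sigma=\inf\{t:t\ge xN(t)+B\}$, and let $\sigma_s$ be the minimum of $\sigma$ and the $s$-th jump time.*

*(i) If $\lambda<x$, then $\mathbb P(\sigma<\infty)\le e^{-\gamma B/x}$, both for $\gamma=x/\lambda-1$ and for $\gamma=2(1-\lambda/x)$.*

*(ii) For every $y>0$, $(1-y/\lambda)\,\mathbb E\sigma_s\le B+s(x-y)^+$.*

*Proof.* The process $e^{\gamma(t/x-N(t))}$ is a supermartingale if $(1-e^{-\gamma})/\gamma\ge\lambda/x$. Both values of $\gamma$ qualify, because $(1-e^{-\gamma})/\gamma\ge\max(1/(1+\gamma),\,1-\gamma/2)$. The maximal inequality gives (i).

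By optional stopping, the left side of (ii) equals $\mathbb E[\sigma_s-yN(\sigma_s)]$. Now use $\sigma_s\le xN(\sigma_s)+B$ and $N(\sigma_s)\le s$. ∎

*Proof of Proposition 3.* Fix types with $\lambda_j<\lambda_l$, and let $\Lambda=\sup_t t/(N_j(t)+\sqrt n)$. Lemma 2(i), with $x=(1+\gamma)\lambda_j$ and $B=x\sqrt n$, gives $\mathbb P(\Lambda>(1+\gamma)\lambda_j)\le e^{-\gamma\sqrt n}$. Hence $\mathbb E(\Lambda-\lambda_j)^+\le\lambda_j/\sqrt n$.

While $j$ is unfinished, $l$ is served only at indices at most $\Lambda$. Condition on $\Lambda$, which is independent of $N_l$. Apply Lemma 2(ii) to $N_l$ with $x\downarrow\Lambda$, $B=x\sqrt n$, $s=n$ and $y=\lambda_j$. The expected charge of this pair is at most

$$
n\big(\sqrt n\,\mathbb E\Lambda+n\,\mathbb E(\Lambda-\lambda_j)^+\big)\le3n^{3/2}\lambda_j .
$$

Sum over pairs and use (1). ∎

### B.2 Properties of duels

For $h<K$, define

$$
p_h=\frac1{m_h}\sum_{l>h}\Big(1-\frac{\lambda_l}{\lambda_h}\Big)^+,\qquad q_h=\frac1{m_h}\sum_{l>h}\min\Big(1,\frac{\lambda_l}{w\lambda_h}\Big).
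$$

On sorted instances $p_h=0$. In phase $h$ all earlier types are finished. Since $(1-yz)^+\le(1-y)^++(1-z)^+$ for $y,z\ge0$, the charges in that phase satisfy

$$
c_h\le nm_hp_h,\qquad c_l\le nm_h\big[(1-\lambda_h/\lambda_l)^++p_h\big]\quad(l>h). \tag{5}
$$

**Lemma 3.** *Let $\tau$ be the processing received by the head during a duel of phase $h$. Conditionally on the past:*

*(i) the duel ends at score $-1$ with probability at most $q_h$;*

*(ii) $\mathbb E\tau\le a\lambda_hq_h$;*

*(iii) $(1-\lambda_h/\lambda_l)^+\,\mathbb E[\tau\mid l]\le\min(\lambda_h,\lambda_l)$.*

*Proof.* In the head's processing time, the score moves up at rate $u=w\mu_l$ and down at rate $d=\mu_h$. Let $\rho=d/u$. The free walk ever visits $-1$ with probability $\min(1,\rho)$. Averaging over $l$ gives (i).

The free walk reaches $a$ before $-1$ with probability $\pi=1/\sum_{i=0}^a\rho^i$. Its exit time $\bar\tau\ge\tau$ satisfies $(u-d)\mathbb E\bar\tau=(a+1)\pi-1$. Therefore, using continuity when $\rho=1$,

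$$
\mathbb E\bar\tau=\frac\pi u\sum_{i=1}^a\sum_{k=0}^{i-1}\rho^k\le\frac au\min(1,1/\rho)=a\min(\lambda_l/w,\lambda_h).
$$

Averaging gives (ii).

For (iii) we may assume $\lambda_l\ge\lambda_h$. The final score is at least $-1$, so $(\mu_h-\mu_l)\mathbb E[\tau\mid l]\le(d-u)\mathbb E[\tau\mid l]\le1$. ∎

**Lemma 4.** *Suppose that $\lambda$ is sorted, each phase has at most $b$ duels, and $s\ge8b^2(1+\log K)$. The probability that some duel raises an alarm is at most $3Ke^{-s/(24b^2)}$.*

*Proof.* Here $\rho\ge1/w$ and $a\ge b$. The AM–GM inequality gives $\pi\le w^{a/2}/(a+1)\le e^{-s/(2b^2)}/b$. So some score reaches $a$ with probability at most $Ke^{-s/(2b^2)}$.

Now fix $l$ and put $y=s/(2b)$. Draw $b$ challengers per phase in advance, and let $Y$ be the number of draws equal to $l$. This is a sum of independent Bernoulli variables with mean at most $b(1+\log K)\le y/4$. Thus $\mathbb P(Y>y)\le e^{(e-1)y/4-y}\le e^{-s/(4b)}$.

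Concatenate the steps of all duels in which $l$ is the challenger. Suppose that $Y\le y$ and that $l$ completes $s$ jobs in them. No score falls below $-1$, so at least $s$ of the first $\lfloor2s+y\rfloor\le3s$ steps go up. Each step goes up with conditional probability at most $w/(1+w)\le\frac12-\frac1{4b}$. The dominating binomial variable has mean at most $s-s/(4b)$, so Hoeffding's inequality bounds the probability by $e^{-s/(24b^2)}$. A union bound over $l$ finishes the proof. ∎

**Lemma 5.** *Let $w=1-1/b$, and hold $b$ successive duels in phase $h$. Their expected charge is at most $nbW_h$ if $\lambda$ is sorted, and at most $17nsW_h/b$ in general. They all end at $-1$ with probability at most $q_h^b$. Moreover,*

$$
m_h\lambda_hq_h\le2W_h,\qquad p_hq_h^{b-1}\le2/b. \tag{6}
$$

*Proof.* We have $wq_h\le1-p_h=W_h/(m_h\lambda_h)$. This gives the first inequality of (6), and also $p_h\le1/b+(1-q_h)$. The latter implies the second inequality of (6), as well as $p_h\sum_{i<b}q_h^i\le2$.

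By (5) and Lemma 3, one duel has expected charge at most

$$
nW_h+2nm_hp_h\cdot a\lambda_hq_h\le nW_h+4nap_hW_h .
$$

By Lemma 3(i), the first $i$ duels all end at $-1$ with probability at most $q_h^i$. The expected number of duels is thus at most $\sum_{i<b}q_h^i$. The total charge is at most $(nb+8na)W_h$, and the second term is absent if $p_h=0$. Finally, $a\le2s/b$ and $b\le s/b$. ∎

### B.3 Proof of Proposition 4

*Robustness.* The head $h<K$ runs alone only if all its duels end at $-1$. By (5) and (6), this has expected charge at most $q_h^b\cdot nm_hp_h\cdot n\lambda_h\le4n^2W_h/b$. Add the duels (Lemma 5) and OG (Proposition 3), and use (1). This gives $R\le(4+17+3)F/b$.

*Consistency.* On a sorted instance, running the head is free. With $v=n/b^2$, Lemmas 4 and 5 and Proposition 3 give

$$
R\le\frac bnF+\frac{9Ke^{-v/24}}{\sqrt n}F .
$$

If $v\ge C\log K$, then $9Ke^{-v/24}\le v^{-1/2}$, so $R\le2bF/n$. ∎

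### B.4 Proof of Proposition 5

Let $\mathcal D$ be the random set of heads that hold a duel. Let $\mathcal E$ be the event that, for every $k$, we have $s\lambda_k/2\le Z_k\le2s\lambda_k$ and the total size of type $k$ is at most $2n\lambda_k$. Chernoff's bound gives $\mathbb P(\mathcal E^c)\le3Ke^{-n/12}\le1/(9K^2)$.

The value $Z_g$ at least doubles from one member of $\mathcal D$ to the next. So on $\mathcal E$, each interval $[2^i,2^{i+1})$ contains $\lambda_g$ for at most three $g\in\mathcal D$. For any nonincreasing $\phi\ge0$, it follows that on $\mathcal E$
$$\sum_{g\in\mathcal D}\lambda_g\phi(\lambda_g)\le3\sum_{i\in\mathbb Z}2^{i+1}\phi(2^i)\le12\int_0^\infty\phi.$$
The left side is always at most $K\int\phi$. Hence

$$
\mathbb E\sum_{g\in\mathcal D}\lambda_g\phi(\lambda_g)\le13\int_0^\infty\phi. \tag{7}
$$

*Consistency.* Let $\lambda$ be sorted. If $L>K$ there is no duel and $R=0$, so assume $L\le K$. Before an alarm only challengers are charged, and a challenger receives processing $w\tau$. By (5) and Lemma 3(iii), the duel of phase $g$ has expected charge at most $nwm_g\lambda_g$. Since $L\le m_g\le\nu(\lambda_g)$, this is at most $n\lambda_g\nu(\lambda_g)^2/L^3$.

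By (7) and (1), all duels together cost at most $26F/(nL^3)$. By Lemma 4, OG adds at most $9Ke^{-n/192}F/\sqrt n$. This is at most $F/(nK^3)\le F/(nL^3)$ when $n\ge C\log K$.

*Robustness.* In phase $h$ every charge rate is at most $nm_h$. Three contributions are immediate:

- Phases with $m_h<L$ cost at most $n^2L\sum_k\lambda_k\le2LF$.
- OG costs at most $3F$.
- The total charge is always at most $nK$ times the total size. By Cauchy–Schwarz, its contribution on $\mathcal E^c$ is at most $3KF\sqrt{\mathbb P(\mathcal E^c)}\le F$.

For the remaining time, define
$$G(y)=\sum_k\min(1,\lambda_k/y)=\frac1y\int_0^y\nu .$$
Then $m_gq_g\le G(w\lambda_g)$ and $G(\lambda_g)\ge1$. By Lemma 3(ii), the duel of phase $g$ has expected charge at most $2n^2\lambda_gG(w\lambda_g)$.

This duel ends without an alarm with probability at most $3q_g$. Indeed, it ends at $-1$ with probability at most $q_g$. Also, the head enters it with at least $n/2$ jobs and completes at most $aq_g\le nq_g$ of them in expectation. So it runs out with probability at most $2q_g$.

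If any phase has $m_h\ge L$, the run begins with a duel. Attribute all time that a head runs alone in such phases to the most recent duel, say that of phase $g$. On $\mathcal E$, head $h$ contributes at most $16n\min(\lambda_h,\lambda_g)$ to the time attributed to $g$:

- For $h=g$, the time is at most $2n\lambda_g$.
- If $h>g$ holds no duel, then $Z_h\le2Z_g$, because a head starts its phase with fewer than $s$ completions. Thus $\lambda_h\le8\lambda_g$, and the time is at most $2n\lambda_h$.
- If $h$ holds the next duel, the time before it is at most $\min(Z_h,2Z_g)$.

So on $\mathcal E$, the charge attributed to $g$ is at most $16n^2m_g\lambda_gG(\lambda_g)$. It is zero if the duel of phase $g$ raises an alarm. By (7), the duels and their attributed time on $\mathcal E$ cost at most

$$
50n^2\,\mathbb E\sum_{g\in\mathcal D}\lambda_gG(w\lambda_g)G(\lambda_g)\le650n^2\int_0^\infty G(wy)G(y)\,dy .
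$$

By Cauchy–Schwarz the integral is at most $L\int G^2$. Hardy's inequality gives $\int G^2\le4\int\nu^2=4S$. Altogether $R\le(5202L+4)F\le5300LF$. ∎

## C The exact constant: Proof of Proposition 6

Throughout, $K$ is fixed, and all $O(\cdot)$ and $o(\cdot)$ terms are uniform in $\lambda$. Eventually the parameters satisfy

$$
s=o(n),\quad b=o(\beta),\quad \eta+\frac s{nb}+\frac1{\sqrt n}=o\Big(\frac1\beta\Big),\quad \frac\beta s\le\eta,\quad \eta^2s\ge v^{1/4},\quad \frac s{b^2}\ge v^{3/4}.
$$

Before its own Step 4, a type completes at most $s$ jobs as a challenger, $s$ in Step 3, $Ks+b$ as the head in duels, and $s$ in Step 2. So no type runs out early.

By memorylessness, we may generate the completions of each type in Steps 1, 2, 3 and 4 from separate independent Poisson processes. Then $\bar\lambda_h$, $x_h$ and $B_{hl}$ are defined for all $h<K$, whether or not phase $h$ is reached. Put

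$$
\Delta_i=x_i-x_{i-1},\qquad \xi=\max_{h<K}|\bar\lambda_h/\lambda_h-1|,\qquad \mathcal E=\{\xi\le\eta\}.
$$

We have $\mathbb E\xi^2\le K/s$, and Chernoff's bound gives $\mathbb P(\mathcal E^c)\le2Ke^{-v^{1/4}/3}$.

Both $x_h$ and $B_{hl}$ are nondecreasing in $h$. Also $B_{hl}$ is nondecreasing in $l$, and $\beta x_h/K^2\le B_{hl}\le\beta x_h$. Let $\sigma_{hl}$ be the time $\sigma_s$ of Lemma 2 for the Step-3 process of type $l$, with $x=x_h$ and $B=B_{hl}$. The boundaries are nested, so type $l$ receives at most $\sigma_{hl}$ units of Step-3 processing during phases $1,\dots,h$.

### C.1 Consistency

Let $\lambda$ be sorted. Steps 2 and 4 are free. By Lemma 5, Step 1 costs at most $bF/n=o(\beta F/n)$.

*Alarms.* On $\mathcal E$ we have $x_h\le(1-2\eta)\lambda_h$, so Step 2 raises no alarm. On $\mathcal E$, an alarm for type $l$ in Step 3 requires its $s$-th jump to occur by time $x_h(s+\beta)\le(1-\eta)s\lambda_l$. This has probability at most $e^{-\eta^2s/3}$. Together with Lemma 4, the probability of any alarm is $o(v^{-1/2})$. So OG contributes $o(F/\sqrt{nv})=o(\beta F/n)$.

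*Step 3.* Its charge is at most $n\sum_{h<l}(1-\lambda_h/\lambda_l)\sigma_{hl}$. Given the estimates $\bar\lambda$, Lemma 2(ii) bounds the expectation by

$$
n\sum_{h<l}B_{hl}+ns\sum_{h<l}(x_h-\lambda_h)^+. \tag{8}
$$

For every integer $M\ge2$ we have $\sum_{d=1}^{M-1}d^2\le M^4/16$, since this is equivalent to $(M-2)(3M^2-10M+4)\ge0$. Therefore

$$
\sum_{h<l}B_{hl}=\beta\sum_{i<K}\frac{\Delta_i}{M_i^2}\sum_{l>i}(l-i)^2\le\frac\beta{16}\sum_{i<K}\Delta_iM_i^2 .
$$

Put $\xi'=\xi\mathbf 1_{\mathcal E^c}$, so that $x_i\le(1+\xi')\lambda_i$ always. All $M_i$ types $k\ge i$ have mean at least $x_i/(1+\xi')$. Hence $\sum_i\Delta_iM_i^2\le(1+\xi')S$. By (1), the quantity (8) is at most

$$
(1+\xi')\frac{\beta F}{8n}+\frac{s\xi'F}n .
$$

Finally, $\mathbb E\xi'\le\sqrt{K\,\mathbb P(\mathcal E^c)/s}$ and $\sqrt s=O(\beta v^{3/8})$. So $\mathbb E\xi'=o(1)$ and $s\,\mathbb E\xi'=o(\beta)$. This proves $R\le(1+o(1))\beta F/(8n)$.

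### C.2 Robustness

Let $\lambda$ be arbitrary. Let $J\le K-1$ be the largest index such that $\bar\lambda_h\ge x_{h-1}$ for all $h\le J$. It depends only on $\bar\lambda$. Steps 3 and 4 occur only in phases $h\le J$, and for these $x_h\le\bar\lambda_h$. Phase $K$ is free.

*Lower-order terms.* OG and Step 1 cost at most $3F/\sqrt n+17sF/(nb)=o(F/\beta)$.

Conditionally on the processes of Steps 2–4, phase $h$ gets past Step 1 with probability at most $q_h^b$. By (6), $p_hq_h^b\le2/b$. The charges in (5) that involve $p_h$ therefore contribute:

- $O(sF/(nb))$ in Steps 2 and 3, where type $k$ needs expected time $s\lambda_k$ for $s$ completions;
- $O(F\,\mathbb P(\mathcal E^c)/b)$ in Step 4 on $\mathcal E^c$.

Both are $o(F/\beta)$, the second because $1/b\le v^{1/8}/\beta$.

The other charge in Step 3 is at most $nK(1-\lambda_h/\lambda_l)^+\sigma_{hl}$ for each $h\le J$ and $l>h$. By Lemma 2(ii) and $x_h\le\bar\lambda_h$, its expectation is at most

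$$
nK\,\mathbb E\big[\beta\bar\lambda_h+s|\bar\lambda_h-\lambda_h|\big]\le nK\lambda_h(\beta+\sqrt s)=O(F/\sqrt n)=o(F/\beta).
$$

*The main term: Step 4 on $\mathcal E$.* Condition on estimates $\bar\lambda$ satisfying $\mathcal E$. For $h\le J$ we have $(1-4\eta)\lambda_h\le x_h\le(1+\eta)\lambda_h$. In particular $\lambda_l\ge(1-5\eta)\lambda_h$ for $h<l\le J$. If Step 4 of phase $h$ is reached, its expected charge is thus at most

$$
n^2\sum_{l>h}(\lambda_h-\lambda_l)^+\le n^2X_h+O(\eta F),\qquad X_h:=\sum_{l>J}(x_h-\lambda_l)^+ .
$$

To reach that step, the Step-3 process of every $l>J$ must have hit its phase-$h$ boundary. These processes are independent. By Lemma 2(i), this has probability at most $\exp(-2B_{h,J+1}X_h/x_h^2)$. It remains to bound

$$
n^2\sum_{h\le J}X_h\exp\big(-2B_{h,J+1}X_h/x_h^2\big). \tag{9}
$$

The indices $h\le J$ with $(1-\beta^{-1/2})x_h\le\min_{l>J}\lambda_l$ form an initial segment $\{1,\dots,J'\}$, possibly empty. For $J'<h\le J$ we have $\beta^{-1/2}x_h\le X_h\le Kx_h$. These terms of (9) sum to $O(Fe^{-2\sqrt\beta/K^2})=o(F/\beta)$.

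For $h\le J'$, use $Xe^{-zX}\le1/(ez)$, followed by Cauchy–Schwarz:

$$
X_he^{-2B_{h,J+1}X_h/x_h^2}\le\frac{\big(\sum_{i\le h}\Delta_i\big)^2}{2e\beta\sum_{i\le h}\Delta_i(J+1-i)/M_i^2}\le\frac1{2e\beta}\sum_{i\le h}\frac{\Delta_iM_i^2}{J+1-i}.
$$

When we sum over $h\le J'$, each $i$ appears at most $J+1-i$ times. The sum is therefore at most $\frac1{2e\beta}\sum_{i\le J'}\Delta_iM_i^2$.

For $i\le J'$, all $M_i$ types $k\ge i$ satisfy $\lambda_k\ge(1-\beta^{-1/2})x_i$. For $k>J$ this is the definition of $J'$. For $k\le J$ it follows from $\lambda_k\ge x_k/(1+\eta)$. Hence

$$
\sum_{i\le J'}\Delta_iM_i^2\le\int_0^\infty\nu\big((1-\beta^{-1/2})y\big)^2dy=(1+o(1))S .
$$

By (1), the quantity (9) is at most $(1+o(1))F/(e\beta)$. Adding the lower-order terms gives $R\le(1+o(1))F/(e\beta)$. ∎
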